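\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Sharp memory exponents for point processes with bounded intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recovering an influence kernel from binned events requires a well-conditioned Gram matrix of the event history. Cheng, Gong and Xie bound its smallest eigenvalue using only that the conditional intensity lies in an interval $[b,B]$. For memory length $\tau$ they lose a factor $e^{-B\tau}$, for both time-varying and time-invariant kernels. We determine the best factor that intensity bounds can give. For any $0<b<B$ and any horizon of at least $2\tau$, it is $\exp(-\Theta(\tau^{1/2}))$ for time-varying kernels and $\exp(-\Theta(\tau^{1/3}))$ for time-invariant kernels, uniformly over bin widths $h\le1$. On fine grids and horizons up to $\tau^2$, both orders are attained by Hawkes processes with constant baseline and large signed kernels, whose intensity is clipped to $[b,B]$ but almost never needs clipping. The eigenvalue bounds improve the recovery guarantee of the variational inequality (VI) scheme. When the known baseline may react to past events, no estimator can improve the two exponents. As a further consequence, the least spectral mass that a stationary binary process with bounded intensity can give to an arc of length $\epsilon$ is $\exp(-\Theta(\epsilon^{-1/2}))$.
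\end{abstract}

\section{Introduction}

Hawkes processes describe event streams in which the past raises or lowers the rate of new events through an influence kernel. In clinical and crime records, an event is often known only up to a time bin. Cheng, Gong and Xie \cite{CGX} derive a Bernoulli process for such data and estimate its kernel by a stochastic variational inequality (VI) scheme. Their bound on the squared error after $k$ trajectories is $O(1/k)$, with a constant proportional to $e^{2B\tau}$. Here $B$ bounds the intensity and $\tau$ is the memory length, so the guarantee deteriorates exponentially in the number of events that the kernel remembers.

The exponential comes from a lower bound on the Gram matrix of the history, whose proof uses only the bounds $b\le\Lambda_t\le B$ on the intensity. This generality matters. An exactly linear intensity can satisfy such bounds on every history only if its kernel vanishes as the grid is refined (Remark \ref{rk:linear}). The same proof, however, covers saturating intensities and baselines that respond to past events, as they do when staff react to a patient's record.

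In this paper, we find how far that bound can be improved at this level of generality. The exponential loss is never necessary, but a superpolynomial loss is. Moreover, time-varying and time-invariant kernels, which receive the same factor in \cite{CGX}, obey different laws.

Our contributions, for long memory and horizon $T\ge2\tau$, are as follows.
\begin{itemize}
\item Conditioning: Over all processes with intensity in $[b,B]$, the optimal replacement for $e^{-B\tau}$ is $\exp(-\Theta(\tau^{1/2}))$ for time-varying kernels and $\exp(-\Theta(\tau^{1/3}))$ for time-invariant ones. This holds however close $b$ and $B$ are, with constants independent of the bin width $h\le1$ (Theorem \ref{thm:gram}).

\item Hawkes examples: For $h\le\tau^{-2}$ and $T\le\tau^2$, clipped Hawkes processes with constant baseline attain both orders. In particular, two time-invariant kernels at $L^2$ distance one can need $\exp(c\tau^{1/3})$ trajectories to be told apart, although both linear intensities stay in $[b,B]$ with probability $1-\exp(-c\tau^{1/3})$ (Theorem \ref{thm:hawkes}).

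\item Recovery: The factor $e^{2B\tau}$ in the VI guarantee improves to $\exp(C\tau^{1/2})$ and $\exp(C\tau^{1/3})$, respectively. If the known baseline may depend on the history, these exponents are minimax optimal (Theorem \ref{thm:recovery}).

\item Spectrum: At a fixed bin width, the least spectral mass of an arc of length $\epsilon$, over stationary processes with intensity in $[b,B]$, is $\exp(-\Theta(\epsilon^{-1/2}))$ (Corollary \ref{cor:spectrum}).
\end{itemize}
The improved guarantees apply to the model of \cite{CGX} as it stands. The matching examples use clipping or a history-dependent baseline. We claim no lower bound for the subclass with constant baseline in which the linear intensity itself lies in $[b,B]$ on every history.

\paragraph{Notations.}
Fix $0<b<\mu<B$. The positive constants $c,C,\tau_0$ depend only on these three numbers unless stated otherwise, and may change from line to line. We identify a sequence $(f_l)_{l\ge0}$ with the series $f(\zeta)=\sum_l f_l\zeta^l$, so convolution $*$ is multiplication. Norms $\|f\|_p$ refer to coefficients, and $\nabla f=(1-\zeta)f$.

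\subsection{Related works}

\paragraph{Conditioning of event histories.}
The closest results are Lemmas 4.3 and 4.6 and Theorem 4.5 of \cite{CGX}, which build on the VI method of \cite{JN,JNXX}. Juditsky et al.\ \cite{JNXX} express their error bounds through the empirical Gram matrix and note that dependence among the regressors makes its conditioning hard to prove. Pandit et al.\ \cite{Pandit} allow long lags and assume a positive lower bound on the spectral density. Gram matrix bounds for particular models appear in \cite{HRR,MRW}. We ask what follows from intensity bounds alone as the memory grows.

\paragraph{Limits of Hawkes inference.}
Recent work treats the observation time needed for network recovery \cite{Link}, optimal estimation with compact memory \cite{DK}, and graph recovery for non-stationary processes from quantized times \cite{MS}. There the growing quantity is the network size or the observation time. Clipped intensities belong to the nonlinear Hawkes framework of \cite{BM}.

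\paragraph{Binary sequences and noise shaping.}
Bits with conditional probabilities in a fixed interval are the sources of Santha and Vazirani \cite{SV}. Our examples borrow error feedback from sigma-delta modulation \cite{DD,Gun}. A modulator chooses its bits and can achieve accuracy $e^{-c/\epsilon}$ on a band of width $\epsilon$ \cite{Gun}; here only the probabilities can be chosen. A finite-valued stationary process with a true spectral gap is periodic \cite{BSW}. Lemma \ref{lem:analytic} follows the idea of the subarc estimates of Borwein and Erd\'elyi \cite{BE}, which also lead to a cube root in trace reconstruction \cite{DOS,NP}. To our knowledge, the two conditioning laws and the spectral law are new.

\section{Background}\label{sec:background}

\subsection{Bernoulli process with unit-time uncertainty}

Time is divided into bins of width $h\in(0,1]$. The memory is $\tau=N'h$ and the horizon is $T=Nh$. A trajectory is a binary sequence $(y_t)_{-N'<t\le N}$, and $y_t=0$ for $t\le-N'$. As in \cite{CGX}, its intensity $\Lambda_t$ is defined by
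\[
p_t:=\Pr[y_t=1\mid y_i,\ i<t]=\phi(h\Lambda_t),\qquad \phi(x)=1-e^{-x}.
\]

\begin{assumption}[Physical intensity]\label{as:physical}
Almost surely, $b\le\Lambda_t\le B$ for every $t$.
\end{assumption}

We call such a process \emph{physical}. Put $p_b=\phi(hb)$, $p_B=\phi(hB)$ and $\Delta=p_B-p_b$. All three lie in $[ch,Bh]$, and $1-p_B\ge e^{-B}$.

Let $\xi_t=(y_{t-1},\dots,y_{t-N'})$. The unknown kernel $z$ contributes a linear term $\langle\eta_t,z\rangle$ to the intensity. There are two cases, and to each we attach two numbers $a$ and $D$.
\begin{itemize}
\item \emph{Time-varying kernel} ($a=1/2$, $D=2$). The parameter is $z=(K_{i,t})_{1\le t\le N,\ t-N'\le i<t}$. We have $\langle\eta_t,z\rangle=\sum_iK_{i,t}y_i$ for $t\ge1$, and $\eta_t=0$ for $t\le0$.
\item \emph{Time-invariant kernel} ($a=1/3$, $D=1$). Here $K_{i,t}=z_{t-i}$ with $z\in\R^{N'}$, and $\eta_t=\xi_t$ for all $t$.
\end{itemize}
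We measure error by $\|z\|_h^2=h^D\|z\|_2^2$, the squared $L^2$ norm of the piecewise constant kernel function. In the two cases, the smallest eigenvalue of $\E\sum_{t=1}^N\eta_t\eta_t^\top$ equals
\[
\rho=\min_{1\le t\le N}\lambda_{\min}(\E\,\xi_t\xi_t^\top)
\qquad\text{and}\qquad
\rho_s=\lambda_{\min}\Big(\sum_{t=1}^N\E\,\xi_t\xi_t^\top\Big),
\]
respectively. The argument in \cite{CGX} gives, for every physical process,
\begin{equation}\label{eq:old}
\rho\ge c\,h\,e^{-B\tau},\qquad \rho_s\ge c\,T\,e^{-B\tau}.
\end{equation}

\subsection{Models with physical intensity}

\paragraph{Known baseline.}
Let $\mu_t$ be a known function of $(y_i)_{i<t}$, and let
\begin{equation}\label{eq:baseline}
\Lambda_t(z)=\mu_t+\langle\eta_t,z\rangle,\qquad z\in\Theta.
\end{equation}
We require that $\Theta$ be compact and convex, and that $\Lambda_t(z)\in[b,B]$ for all $z\in\Theta$, all $t$ and all histories. The setting of \cite{CGX} has $\mu_t=\mu$ for $t\ge1$. In the time-varying case, its kernel entries with $t\le0$ are absorbed into $\mu_t$; the VI scheme does not use them.

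\paragraph{Clipped Hawkes process.}
Given $K_{i,t}$ for $-N'<i<t\le N$, vanishing when $t-i>N'$, let $\Lambda_t$ be the projection of $\mu+\sum_iK_{i,t}y_i$ onto $[b,B]$. As long as the projection is inactive, this is the linear model of \cite{CGX}.

\begin{remark}[Exactly linear intensities]\label{rk:linear}
Every finite history of a physical process has positive probability. Hence, if $\mu+\sum_iK_{i,t}y_i$ lies in $[b,B]$ almost surely, then $h\sum_i|K_{i,t}|\le h(B-b)$. No fixed nonzero continuous kernel function satisfies this as $h\to0$. Keeping both the intensity bounds and a nonzero kernel in the continuity limit therefore requires a relaxation such as clipping.
\end{remark}

\section{Conditioning under bounded intensity}\label{sec:gram}

Our main result identifies the best possible form of \eqref{eq:old}.

\begin{theorem}[Optimal dependence on memory]\label{thm:gram}
Let $h\le1$, $\tau\ge\tau_0$ and $T\ge2\tau$. With infima taken over physical processes,
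\[
h\,e^{-C\tau^{1/2}}\le\inf\rho\le h\,e^{-c\tau^{1/2}},
\qquad
T\,e^{-C\tau^{1/3}}\le\inf\rho_s\le T\,e^{-c\tau^{1/3}}.
\]
\end{theorem}

This section gives the lower bounds, with proofs in Appendix \ref{app:gram}. The upper bounds come from Section \ref{sec:examples}.

The first step is a change of measure that prescribes the mean of the process on an interval. The later response of the process is unknown, but it is bounded.

\begin{lemma}[Steering]\label{lem:steer}
Let $y$ be physical, let $I$ consist of $\ell$ consecutive bins, and let $\alpha_t\in[-1,1]$ for $t\in I$. There is a random variable $Z$ with $\E Z=0$ and $\E Z^2\le4e^{Ch\ell}$ such that $u_t=\E[Zy_t]$ satisfies
\[
u_t=0\ \text{ before }I,\qquad u_t=\Delta\alpha_t\ \text{ on }I,\qquad |u_t|\le\Delta\ \text{ after }I.
\]
\end{lemma}

For a time-invariant kernel we prescribe a pure tone of duration about $R$. The next lemma limits how well a bounded response can cancel that tone on a band of width $R^{-2}$.

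\begin{lemma}\label{lem:analytic}
Let $R\ge6$, $\delta=R^{-2}$ and $\mathsf P(x)=\frac1\pi\frac{\delta/2}{x^2+\delta^2/4}$. Suppose $f$ is analytic on $\re s>0$, with $|f(s)|\le1/\re s$ and $|f(1/R)|\ge R/10$. Then, for an absolute constant $C$,
\[
\int_\R\log|f(\delta+ix)|\,\mathsf P(x)\,dx\ge-CR.
\]
\end{lemma}

The resulting bounds hold for variances, and therefore also for second moments.

\begin{proposition}\label{prop:lower}
Under the conditions of Theorem \ref{thm:gram}, every physical process and every $v\in\R^{N'}$ satisfy
\begin{itemize}
\item[(i)] $\Var\langle v,\xi_t\rangle\ge h\,e^{-C\tau^{1/2}}\|v\|_2^2$ for $1\le t\le N$;
\item[(ii)] $\sum_{t=1}^N\Var\langle v,\xi_t\rangle\ge T\,e^{-C\tau^{1/3}}\|v\|_2^2$.
\end{itemize}
\end{proposition}

\section{Extremal processes}\label{sec:examples}

We now construct processes that cancel their own noise along one linear statistic. The proofs are in Appendix \ref{app:examples}.

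\subsection{A feedback loop}

Put $r=\frac12\min\{\mu-b,B-\mu\}$. The loop has two versions. The first works on every grid, and the second will produce Hawkes processes.
\begin{itemize}
\item[(A)] $h\le1$, \ $\chi(x)=x$, \ $\bar x=\phi(h\mu)$, \ $\mathcal J=[\phi(h(\mu-r)),\phi(h(\mu+r))]$.
\item[(B)] $h\le\tau^{-2}$, \ $\chi=\phi$, \ $\bar x=h\mu$, \ $\mathcal J=[h(\mu-r),h(\mu+r)]$.
\end{itemize}
Number the bins of the loop from $1$, and let all its sequences vanish at earlier times. Given a real series $H=1+g$ with $g_0=0$, define for $t\ge1$
\begin{equation}\label{eq:loop}
x_t=\bar x+(g*d)_t,\qquad x_t^c=\operatorname{Proj}_{\mathcal J}x_t,\qquad p_t=\chi(x_t^c),\qquad d_t=\bar x+y_t-x_t^c.
\end{equation}
The resulting intensity is a function of the past with values in $[\mu-r,\mu+r]$. In terms of the overload $o_t=x_t^c-x_t$,
\begin{equation}\label{eq:shape}
y=H*d+o.
\end{equation}

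We say that $H$ is a \emph{filter of order $m$} if it is analytic near the closed unit disc and
\begin{equation}\label{eq:filter}
\sup_{|\zeta|\le1}|H(\zeta)|^2\le1+\frac{C_0h}{m},\quad
\sup_t\Big|\sum_{l\le t}g_l\Big|\le\frac{C_0}{m^{1/4}},\quad
\|g\|_1\le C_0m,\quad \|\nabla g\|_1\le C_0hm^2.
\end{equation}
Here $C_0$ is an absolute constant, large enough for the two filters below.

\begin{lemma}[Overload is rare]\label{lem:loop}
Let $H$ be a filter of order $m$, where $C\le m\le\sqrt\tau$. In either version, for all $t,n\ge1$,
\[
\E o_t^2\le h^2e^{-cm},\qquad \Pr[o_j\ne0\text{ for some }j\le n]\le(1+hn)e^{-cm}.
\]
\end{lemma}

\subsection{Two filters}

Let $q=\lceil2/h\rceil$ and $\theta=\pi/q$.

\paragraph{Time-varying kernel.}
Only one statistic has to be small, so one conjugate pair of zeros suffices. Take
\begin{equation}\label{eq:H1}
m=\sqrt\tau,\qquad w=e^{-h/m+i\theta},\qquad
H(\zeta)=\frac{(1-\zeta/w)(1-\zeta/\bar w)}{(1-w\zeta)(1-\bar w\zeta)}.
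\end{equation}

\paragraph{Time-invariant kernel.}
All shifts of a statistic have to be small, so we suppress a band of frequencies. Take
\begin{equation}\label{eq:H2}
m=\lfloor(\tau/6)^{1/3}\rfloor,\quad L=qm^2,\quad
Q(\zeta)=\frac8L\sum_{l=1}^L\Big(1-\frac lL\Big)\cos(\theta l)\,\zeta^l,\quad H=(1+Q)^{-m}.
\end{equation}
This is a cascade of $m$ filters, each with a time scale of order $m^2$, which accounts for the cube root.

\begin{proposition}\label{prop:examples}
Let $\tau\ge\tau_0$. Both \eqref{eq:H1} and \eqref{eq:H2} are filters of order $m$. In either version of the loop:
\begin{itemize}
\item[(i)] For \eqref{eq:H1} and $\ell=\lfloor N'/2\rfloor$, some nonzero $v\in\R^\ell$ satisfies $\E(\sum_{j=1}^\ell v_jy_j)^2\le he^{-cm}\|v\|_2^2$.
\item[(ii)] For \eqref{eq:H2}, the sequence $v=Q(1+Q)^m$ is supported on $\{1,\dots,N'\}$, has $\|v\|_1\ge2^m$, and satisfies $\E(v*y)_t^2\le he^{-cm}\|v\|_2^2$ for every $t\ge1$.
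\end{itemize}
In both cases $\|v\|_\infty\le C\sqrt h\,\|v\|_2$.
\end{proposition}

\paragraph{Placement on the time grid.}
In the time-varying case, run the loop on bins $-\ell+1,\dots,0$ and use intensity $\mu$ elsewhere. These bins belong to the history $\xi_t$ for every $1\le t\le\ell$. In the time-invariant case, start the loop at bin $-N'+1$ and let it run. With version (A), this proves the upper bounds in Theorem \ref{thm:gram}.

The vector $v$ also gives a direction $\bar z$ in parameter space. In the time-varying case, each column $1\le t\le\ell$ of $\bar z$ equals $v$ on the bins of the loop, and all other entries vanish. In the time-invariant case, $\bar z=v$. After rescaling so that $\|\bar z\|_h=1$, Proposition \ref{prop:examples} gives
\begin{equation}\label{eq:direction}
h\sum_{t=-N'+1}^N\E\langle\eta_t,\bar z\rangle^2\le2T\,e^{-c\tau^a}.
\end{equation}

\subsection{Realization by Hawkes processes}

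Until its first overload, version (B) is a linear Hawkes process with kernel $(1-1/H)/h$. This leads to examples with constant baseline on arbitrarily fine grids.

\begin{theorem}[Nearly indistinguishable Hawkes kernels]\label{thm:hawkes}
Let $\tau\ge\tau_0$, $h\le\tau^{-2}$ and $2\tau\le T\le\tau^2$. There are time-varying kernels $K^0,K^1$ (with $a=1/2$), and also time-invariant ones (with $a=1/3$), whose clipped Hawkes laws $P^0,P^1$ have the following properties.
\begin{itemize}
\item[(i)] Under each law, clipping is inactive on the whole trajectory with probability at least $1-e^{-c\tau^a}$.
\item[(ii)] Under $P^0$, we have $\rho\le he^{-c\tau^{1/2}}$ in the time-varying case and $\rho_s\le Te^{-c\tau^{1/3}}$ in the time-invariant case.
\item[(iii)] The parameters satisfy $\|z^1-z^0\|_h=1$, and $\KL(P^0\|P^1)\le e^{-c\tau^a}$.
\end{itemize}
Consequently, any estimator $\hat z$ based on $M\le\frac12e^{c\tau^a}$ independent trajectories has $\E\|\hat z-z^j\|_h^2\ge1/16$ under $P^j$ for $j=0$ or $j=1$.
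\end{theorem}

These kernels take both signs and become large as $\tau$ grows. In the time-varying case, $K^0$ is nonzero only on the initial history $t\le0$.

\section{Kernel recovery and spectral consequences}\label{sec:recovery}

The proofs for this section are in Appendix \ref{app:recovery}.

\subsection{Recovery with a known baseline}

For model \eqref{eq:baseline}, the VI scheme of \cite{CGX} starts from $z_0\in\Theta$ and uses a fresh trajectory at each step:
\begin{equation}\label{eq:VI}
z_k=\operatorname{Proj}_\Theta\big[z_{k-1}-\gamma_k\hat G^{(k)}(z_{k-1})\big],\qquad
\hat G(z)=\sum_{t=1}^N\big(\phi(h\Lambda_t(z))-y_t\big)\eta_t.
\end{equation}
Let $\underline\rho$ be the lower bound on $\rho$ or $\rho_s$ in Theorem \ref{thm:gram}, according to the case. Set $\kappa=he^{-B}\underline\rho$ and $\gamma_k=1/(\kappa(k+1))$. Let $\Theta_r$ be the set of parameters with $\sum_i|K_{i,t}|\le r$ for all $t$.

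\begin{theorem}[Optimal exponents for recovery]\label{thm:recovery}
Let $h\le1$, $\tau\ge\tau_0$, $T\ge2\tau$ and $M\ge1$. The following hold in both cases.
\begin{itemize}
\item[(i)] For every model \eqref{eq:baseline} and every true parameter $z^*\in\Theta$,
\[
\E\|z_M-z^*\|_h^2\le\frac{T\,e^{C\tau^a}}{h^DM}.
\]
\item[(ii)] There is a history-dependent baseline with values in $[\mu-r,\mu+r]$ such that every estimator based on $M$ independent trajectories satisfies
\[
\sup_{z^*\in\Theta_r}\E\|\hat z-z^*\|_h^2\ge c\,\min\Big\{\frac{h^2}{\tau},\ \frac{e^{c\tau^a}}{TM}\Big\}.
\]
\end{itemize}
\end{theorem}

The model in (ii) meets the requirements of (i), and its unknown kernel is small. Fix $h$ and $T/\tau$, and take a small enough $c'>0$. For the worst baseline, the number of trajectories needed to reach squared error $c'/\tau$ on $\Theta_r$ is then $\exp(\Theta(\tau^{1/2}))$ for time-varying kernels and $\exp(\Theta(\tau^{1/3}))$ for time-invariant kernels.

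\subsection{Spectrum of a stationary process}

For a stationary binary sequence on $\mathbb Z$, define its spectral measure $F$ by $\operatorname{Cov}(y_t,y_0)=\int e^{it\omega}dF(\omega)$.

\begin{corollary}\label{cor:spectrum}
Fix $h\le1$ and let the constants depend on $h$. For all sufficiently small $\epsilon$,
\[
e^{-C/\sqrt\epsilon}\le\inf F(\mathcal A)\le e^{-c/\sqrt\epsilon},
\]
where the infimum is over stationary physical processes and arcs $\mathcal A$ of length $\epsilon$.
\end{corollary}

For comparison, a physical process has one-step prediction error bounded away from zero. Szeg\H o's formula and Jensen's inequality turn this fact into the weaker bound $F(\mathcal A)\ge e^{-C/\epsilon}$.

\section{Discussion}

Intensity bounds alone give stretched-exponential conditioning, and nothing better. A guarantee that is polynomial in the memory must therefore use more about the process, such as the size or sign of its kernel together with a restriction on the baseline.

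Several questions remain. We have not identified the leading constants in the exponents, or matched the powers of $h$ and $T$ in Theorem \ref{thm:recovery}. For clipped Hawkes processes we have matching bounds on the Gram matrix but only a lower bound on estimation error, since saturation can remove information about the kernel. Finally, on a network the response to steering one node may appear at other nodes, and it would be useful to know the joint dependence on memory and network size.

\appendix

\section{Proofs in Section \ref{sec:gram}}\label{app:gram}

\begin{proof}[Proof of Lemma \ref{lem:steer}]
Let $P$ be the law of $y$. Define $P_\pm$ by replacing $p_t$, for $t\in I$, with the constant $p_t^\pm=(p_b+p_B\pm\Delta\alpha_t)/2$. Keep every other $p_t$ as the same function of the history. Both new laws are physical. Their means agree before $I$, differ by $\Delta\alpha_t$ on $I$, and differ by at most $\Delta$ afterwards.

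The density $dP_\pm/dP$ is a product of $\ell$ factors. Each has conditional second moment
\[
1+\frac{(p_t^\pm-p_t)^2}{p_t(1-p_t)}\le1+Ch.
\]
Take $Z=dP_+/dP-dP_-/dP$.
\end{proof}

We use the Poisson inequality \cite[Chapter II]{Garnett}: if $f$ is bounded and analytic on a closed half-plane, then $\log|f|$ is at most the Poisson integral of its boundary values. Note that $\mathsf P$ is the Poisson kernel of $\{\re s>\delta\}$ at the point $3\delta/2$.

\begin{proof}[Proof of Lemma \ref{lem:analytic}]
For $\re\lambda>0$, put
\[
s=\frac{2}{R(1+\lambda)},\qquad U(\lambda)=\frac R2s^2f(s).
\]
Since $\re s=|s|^2\re(1/s)\ge R|s|^2/2$, we have $|U|\le1$. Also $|U(1)|\ge1/20$.

The map $\lambda\mapsto(\lambda-R/3)/(\lambda+R/3)$ takes the half-plane onto the unit disc. It takes the circle $\mathcal C$ with diameter $[R/6,2R/3]$ to the circle of radius $1/3$ about zero. It takes $1$ to a point of modulus $\varrho=(R-3)/(R+3)\ge1/3$. Hadamard's three-circles theorem gives
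\[
\log|U(1)|\le\frac{\log(1/\varrho)}{\log3}\,\log\max_{\mathcal C}|U|.
\]
As $\log(1/\varrho)\ge6/R$, it follows that $\max_{\mathcal C}|U|\ge e^{-R}$. In the variable $s$, the circle $\mathcal C$ lies in the closed disc with diameter $[2\delta,12\delta]$, where $R|s|^2/2\le1$. Hence some $s_1$ in this disc has $|f(s_1)|\ge e^{-R}$.

Let $\mathcal H$ be the Poisson integral, on $\{\re s>\delta\}$, of the nonnegative function $-\log|\delta f(\delta+ix)|$. The Poisson inequality gives $\mathcal H(s_1)\le R+2\log R$. After scaling by $1/\delta$, the points $s_1$ and $3\delta/2$ lie in a fixed compact subset of $\{\re s>1\}$. Harnack's inequality thus gives $\mathcal H(3\delta/2)\le CR$. The integral in the lemma equals $\log(1/\delta)-\mathcal H(3\delta/2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
(i) Relabel the bins of $\xi_t$ in chronological order and write $X=\sum_{j=1}^{N'}v_jy_j$. Divide them into $J\le\lceil\sqrt\tau\rceil$ consecutive blocks, each of at most $\lceil\sqrt\tau/h\rceil$ bins. Let $A_n$ be the sum of $|v_j|$ over blocks $n,\dots,J$, with $A_{J+1}=0$. Take the first $n$ with $A_{n+1}\le A_n/4$. Then $A_n\ge4^{-J}\|v\|_1$.

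Apply Lemma \ref{lem:steer} on block $n$ with $\alpha_j=\operatorname{sign}v_j$. We obtain
\[
\E[ZX]\ge\Delta(A_n-A_{n+1})-\Delta A_{n+1}\ge\Delta A_n/2.
\]
By Cauchy--Schwarz, $\Delta\|v\|_1\le e^{C\sqrt\tau}\sqrt{\Var X}$. Next, write
\begin{equation}\label{eq:doob}
X-\E X=\sum_jv_j(y_j-p_j)+\sum_jv_j(p_j-\E p_j).
\end{equation}
The first sum has orthogonal terms, so its second moment lies between $ch\|v\|_2^2$ and $Bh\|v\|_2^2$. The second sum is at most $\Delta\|v\|_1$ in absolute value. Therefore $\sqrt{ch}\,\|v\|_2\le(1+e^{C\sqrt\tau})\sqrt{\Var X}$, which proves (i).

\medskip
(ii) We first treat the times $1,\dots,2N'$. Conditioning on $(y_t)_{t\le0}$ can only decrease variances on average, so fix that history. Extend the process beyond $N$ by independent Bernoulli$(p_b)$ variables. Put $\tilde y_t=y_t-\E y_t$, which vanishes for $t\le0$, and let
\[
\sigma_t^2=\Var\langle v,\xi_t\rangle=\E(v*\tilde y)_t^2.
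\]
For a bounded sequence $u$, write $\mathcal Lu(s)=\sum_{t\ge1}u_te^{-hts}$. Let $W(s)=\E|\mathcal L\tilde y(s)|^2$.

Fix $R\ge6$ and $\omega\in\R$. Apply Lemma \ref{lem:steer} on $I=\{1,\dots,\lceil3R/h\rceil\}$ to the patterns $\cos(h\omega t)$ and $\sin(h\omega t)$. Use the two resulting variables as the real and imaginary parts of $Z$. Then $u_t=\E[Z\tilde y_t]$ equals $\Delta e^{ih\omega t}$ on $I$, and $|u_t|\le2\Delta$ everywhere. Define
\[
f(s)=\frac{h}{2\Delta}\,\mathcal Lu(s+i\omega).
\]
Summing geometric series gives
\[
|f(s)|\le\frac h{e^{h\re s}-1}\le\frac1{\re s},\qquad
|f(1/R)|\ge\frac h2\cdot\frac{1-3e^{-3}}{e^{h/R}-1}\ge\frac R{10},
\]
so Lemma \ref{lem:analytic} applies. Since $\mathcal Lu=\E[Z\mathcal L\tilde y]$, Cauchy--Schwarz also gives $|f(s)|^2\le e^{CR}W(s+i\omega)$.

Add the conclusion of Lemma \ref{lem:analytic} to the Poisson inequality for $\mathcal Lv$ at $3\delta/2+i\omega$, and apply Jensen's inequality. For a constant $C_1$ independent of $R$ and $\omega$, this yields
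\[
e^{-C_1R}\,|\mathcal Lv(\tfrac32\delta+i\omega)|^2
\le\int_\R\big(|\mathcal Lv|^2W\big)(\delta+i(\omega+x))\,\mathsf P(x)\,dx.
\]
Both sides have period $2\pi/h$ in $\omega$. Averaging over a period and using Parseval's identity, we get
\begin{equation}\label{eq:weighted}
e^{-C_1R-3\delta\tau}\|v\|_2^2
\le e^{-C_1R}\sum_lv_l^2e^{-3\delta hl}
\le\sum_{t\ge1}e^{-2\delta ht}\sigma_t^2.
\end{equation}

By \eqref{eq:doob} and $\|v\|_1^2\le N'\|v\|_2^2$, we have $\sigma_t^2\le Ch\tau\|v\|_2^2$. The terms with $t>2N'$ therefore contribute at most $C\tau R^2e^{-4\delta\tau}\|v\|_2^2$. Choose $R=(\tau/2C_1)^{1/3}$, so that $\delta\tau=2C_1R$. The left side of \eqref{eq:weighted} is then $e^{-7C_1R}\|v\|_2^2$, and this tail is at most $C\tau R^2e^{-8C_1R}\|v\|_2^2$. For $\tau\ge\tau_0$ we conclude that
\[
\sum_{t=1}^{2N'}\sigma_t^2\ge e^{-C\tau^{1/3}}\|v\|_2^2.
\]
The same argument applies to each of $\lfloor N/(2N')\rfloor\ge T/(4\tau)$ disjoint intervals of $2N'$ bins. Summing and enlarging $C$ proves (ii).
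\end{proof}

\section{Proofs in Section \ref{sec:examples}}\label{app:examples}

\begin{proof}[Proof of Lemma \ref{lem:loop}]
Wiener's inequality, recorded in \cite{Bohr}, states that a power series $\sum_l c_l\zeta^l$ bounded by one on the unit disc has $|c_l|\le1-|c_0|^2$ for $l\ge1$. Apply it to $H/\sup|H|$, and apply Parseval's identity to $H$. Since $H(0)=1$, we obtain
\begin{equation}\label{eq:gnorms}
\|g\|_\infty\le C_0h/m,\qquad\|g\|_2^2\le C_0h/m.
\end{equation}
Decompose
\begin{equation}\label{eq:drive}
d_t=\bar x+\beta_t+\nu_t,\qquad\beta_t=p_t-x_t^c,\qquad\nu_t=y_t-p_t.
\end{equation}
The $\nu_t$ are martingale differences whether or not the loop overloads. In version (A), $\beta_t=0$. In version (B), $|\beta_t|\le B^2h^2\le B^2hm^{-4}$. With $S=g*\nu$, conditions \eqref{eq:filter} give $|x_t-\bar x-S_t|\le Chm^{-1/4}$. The distance from $\bar x$ to the endpoints of $\mathcal J$ is at least $3c_1h$ for some constant $c_1>0$. Thus, for large $m$,
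\begin{equation}\label{eq:overload}
|o_t|\le(|S_t|-2c_1h)_+.
\end{equation}

For $|x|\le1$ we have $\E[e^{x\nu_t}\mid\text{past}]\le e^{Bhx^2}$. By \eqref{eq:gnorms}, for $c_2\le1/C_0$,
\[
\E\exp(\pm c_2mS_t/h)\le\exp(BC_0c_2^2m).
\]
Taking $c_2$ small gives
\begin{equation}\label{eq:tail}
\Pr[|S_t|>xh]\le2e^{-c_2xm/2}\qquad\text{for }x\ge c_1.
\end{equation}
Integrating this bound and using \eqref{eq:overload} proves the first claim.

For the second claim, let $n_0=\lfloor m^{-3}/h\rfloor$. Cover $\{1,\dots,n\}$ by at most $1+hnm^3$ runs of the form $\{t_0,\dots,t_0+n_0\}$. On such a run,
\[
\max_t|S_t-S_{t_0}|\le\sum_j\omega_j|\nu_j|,\qquad\omega_j=\max_t|g_{t-j}-g_{t_0-j}|,
\]
where $g_l=0$ for $l\le0$. The weights satisfy $\omega_j\le2C_0h/m$ and $\sum_j\omega_j\le n_0\|\nabla g\|_1\le C_0/m$. Since $|\nu_j|\le y_j+Bh$, we have $\E[e^{x|\nu_j|}\mid\text{past}]\le e^{3Bhx}$ for $0\le x\le1$. Hence
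\[
\E\exp\Big(\frac m{2C_0h}\sum_j\omega_j|\nu_j|\Big)\le e^{3B/2}.
\]
So $\max_t|S_t-S_{t_0}|$ exceeds $c_1h$ with probability at most $Ce^{-cm}$. Combine this with \eqref{eq:tail} at $t_0$ and with \eqref{eq:overload}, and sum over the runs.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
Note that $2\le qh\le3$, so $\theta\le\pi/2$ and $ch\le\sin\theta\le\theta\le Ch$. By \eqref{eq:drive}, every deterministic sequence $f$ satisfies
\begin{equation}\label{eq:fd}
\E\Big(\sum_jf_jd_j\Big)^2\le Ch\|f\|_2^2+Ch^2\|f\|_1^2.
\end{equation}

(i) On the unit circle, $|H|^2=|w|^{-4}=e^{4h/m}$. Partial fractions give, for $l\ge1$,
\[
g_l=2\re(\lambda w^l),\qquad\lambda=\frac{(1-w^{-2})(1-|w|^{-2})}{1-\bar w/w},\qquad|\lambda|\le\frac{Ch}m.
\]
We have $ch\le|1-w|\le Ch$ and $1-|w|\ge ch/m$. Summing geometric series, the partial sums of $g$ are at most $C/m$ in absolute value, while $\|g\|_1\le C$ and $\|\nabla g\|_1\le Ch$. These constants are absolute, so \eqref{eq:filter} holds.

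Let $d^\circ$ equal $d$ on $\{1,\dots,\ell\}$ and vanish elsewhere. Since $H(w)=0$, we have $\sum_{j\ge1}w^j(H*d^\circ)_j=0$. By \eqref{eq:shape},
\[
\sum_{j=1}^\ell w^jy_j=\sum_{j=1}^\ell w^jo_j-\sum_{j>\ell}w^j(g*d^\circ)_j.
\]
By \eqref{eq:gnorms} and \eqref{eq:fd}, $\E(g*d^\circ)_j^2\le Ch^2$. Also $|w|^\ell\le e^{-m/3}$. Lemma \ref{lem:loop} and Minkowski's inequality now give
\[
\Big(\E\Big|\sum_{j=1}^\ell w^jy_j\Big|^2\Big)^{1/2}\le Cm\,(e^{-cm}+e^{-m/3}).
\]
Since $\sum_{j\le\ell}|w|^{2j}\ge cm/h$, either the real or the imaginary part of $(w^j)_{j\le\ell}$ is a vector $v$ with $\|v\|_2^2\ge1/h$. It has $\|v\|_\infty\le1$, and the claims follow.

\medskip
(ii) Let $\mathsf F(x)=\sum_{|l|<L}(1-|l|/L)e^{ilx}$ be the Fej\'er kernel, which is nonnegative and has $\mathsf F(0)=L$. Then
\[
\re Q(e^{ix})=\frac2L\big(\mathsf F(x-\theta)+\mathsf F(x+\theta)\big)-\frac4L.
\]
Thus $\re Q(e^{i\theta})\ge1$, and $\re Q\ge-4/L$ on the closed disc by the minimum principle. On that disc,
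\begin{equation}\label{eq:powers}
|1+Q|^{-2j}\le1+Cm/L\le1+Ch/m,\qquad1\le j\le m+1.
\end{equation}
This gives analyticity and the first condition in \eqref{eq:filter}.

For $1\le j\le m$, let $f=(1+Q)^{-j}-1$. Parseval's identity and \eqref{eq:powers} give $\|f\|_2\le C\sqrt{m/L}$ and $\|f'\|_2\le Cm\|Q'\|_2\le Cm\sqrt L$. Splitting the coefficients at $J=\lceil L\sqrt m\rceil$ and using Cauchy--Schwarz,
\[
\|f\|_1\le J^{1/2}\|f\|_2+J^{-1/2}\|f'\|_2\le Cm^{3/4}.
\]
The case $j=m$ is the third condition in \eqref{eq:filter}. Moreover,
\[
g=-QA,\qquad A=\sum_{j=1}^m(1+Q)^{-j},\qquad\|A\|_1\le Cm^{7/4}.
\]
By summation by parts, the partial sums of $Q$ are at most $8/(L\sin(\theta/2))\le8/m^2$ in absolute value. Also $\|\nabla Q\|_1\le8\theta+16/L\le Ch$. Convolving with $A$ gives the second and fourth conditions, again with absolute constants.

The polynomial $v=Q(1+Q)^m$ has no constant term and has degree at most $(m+1)L\le6m^3/h\le N'$. It satisfies $\|v\|_1\ge|v(e^{i\theta})|\ge2^m$. Since $vH=Q$, identity \eqref{eq:shape} gives
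\begin{equation}\label{eq:vy}
v*y=Q*d+v*o.
\end{equation}
We have $\|Q\|_1\le8$ and $\|Q\|_2^2\le32h/m^2$, so $\E(Q*d)_t^2\le Ch^2$ by \eqref{eq:fd}. With Lemma \ref{lem:loop},
\[
\E(v*y)_t^2\le Ch^2(4^{-m}+e^{-cm})\|v\|_1^2\le Ch\tau(4^{-m}+e^{-cm})\|v\|_2^2.
\]
The factor $C\tau\le C'm^3$ is absorbed by decreasing $c$.

Finally, $v=Q+QAv$, and $|A|\le Cm$ on the unit circle. Therefore
\[
\|v\|_\infty\le8/L+\|Q\|_2\cdot Cm\|v\|_2\le C\sqrt h\,\|v\|_2,
\]
where we used $\|v\|_2^2\ge4^mh/\tau\ge h$.
\end{proof}

We record two standard facts. The divergence between Bernoulli$(p)$ and Bernoulli$(p')$ is at most $(p-p')^2/(p'(1-p'))$. By the chain rule, two physical laws with intensities $\Lambda^0,\Lambda^1$ satisfy
\begin{equation}\label{eq:KL}
\KL(P^0\|P^1)\le Ch\sum_t\E_{P^0}(\Lambda_t^0-\Lambda_t^1)^2.
\end{equation}
Next, Pinsker's inequality and the two-point method \cite[Chapter 2]{Tsybakov} show that any estimator based on $M$ trajectories satisfies
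\begin{equation}\label{eq:lecam}
\max_{j=0,1}\E_{P^j}\|\hat z-z^j\|_h^2\ge\tfrac1{16}\|z^1-z^0\|_h^2
\qquad\text{if }M\KL(P^0\|P^1)\le\tfrac12.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:hawkes}]
Use version (B), placed on the grid as in Section \ref{sec:examples}. Let $\psi=(1-1/H)/h$ as a formal power series. Put $K^0_{i,t}=\psi_{t-i}$ when $i<t$ are both bins of the loop, and $K^0_{i,t}=0$ otherwise. The memory is at most $N'$: for \eqref{eq:H1} the loop has $\ell$ bins, and for \eqref{eq:H2} the series $\psi$ is a polynomial of degree at most $mL$. In the latter case $K^0$ is time-invariant.

Let $\mathcal E$ be the set of trajectories along which \eqref{eq:loop} never overloads. On $\mathcal E$, identity \eqref{eq:shape} gives $g*d=(1-1/H)*y$, so $x_t=h(\mu+(\psi*y)_t)$. Thus the linear intensity of $K^0$ stays in $[\mu-r,\mu+r]$ on $\mathcal E$. It follows that $P^0$ and the loop give the same probability to each trajectory in $\mathcal E$. By Lemma \ref{lem:loop} and $T\le\tau^2$, we have $P^0(\mathcal E^c)\le e^{-cm}$.

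Let $X$ be one of the linear statistics in Proposition \ref{prop:examples}. Then $|X|\le\|v\|_\infty Y$, where $Y$ is the total number of events. The variable $Y$ is stochastically dominated by Binomial$(N+N',p_B)$, so $\E Y^4\le CT^4$. Hence
\[
\E_{P^0}[X^2\mathbf 1_{\mathcal E^c}]\le Ch\|v\|_2^2\,T^2\,P^0(\mathcal E^c)^{1/2}.
\]
So the bounds of Proposition \ref{prop:examples} hold under $P^0$ with a smaller $c$. This proves (ii), and also \eqref{eq:direction} under $P^0$.

Let $K^1$ be obtained from $K^0$ by adding $\bar z$ to the parameter. Projection onto $[b,B]$ is $1$-Lipschitz, so $|\Lambda_t^1-\Lambda_t^0|\le|\langle\eta_t,\bar z\rangle|$. Now \eqref{eq:direction} and \eqref{eq:KL} prove (iii), and \eqref{eq:lecam} gives the final assertion.

It remains to prove (i) for $P^1$. Its clipping is inactive on
\[
\mathcal E'=\mathcal E\cap\Big\{\max_t|\langle\eta_t,\bar z\rangle|\le r\Big\}.
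\]
In the time-varying case, $\langle\eta_t,\bar z\rangle$ is the same variable for all $1\le t\le\ell$ and is zero otherwise. Its second moment under $P^0$ is at most $e^{-cm}$. In the time-invariant case, on $\mathcal E$ we have $|(v*y)_t|=|(Q*d)_t|\le Ch(1+Y)$ by \eqref{eq:vy}. Since $\|v\|_h\ge h2^m/\sqrt\tau$, this gives
\[
\max_t|\langle\eta_t,\bar z\rangle|\le C\sqrt\tau\,2^{-m}(1+Y)\quad\text{on }\mathcal E.
\]
In both cases, Markov's inequality yields $P^0(\mathcal E')\ge1-e^{-cm}$. By (iii) and Pinsker's inequality, the same holds under $P^1$ with a smaller $c$.
\end{proof}

\section{Proofs in Section \ref{sec:recovery}}\label{app:recovery}

\begin{proof}[Proof of Theorem \ref{thm:recovery}]
(i) We follow the argument of \cite{JN,CGX} with the new modulus. The mean field $G=\E\hat G$ vanishes at $z^*$. Since $\phi'\ge e^{-B}$ on $[0,hB]$, Proposition \ref{prop:lower} gives
\[
\langle G(z),z-z^*\rangle\ge he^{-B}\sum_{t=1}^N\E\langle\eta_t,z-z^*\rangle^2\ge\kappa\|z-z^*\|_2^2,\qquad z\in\Theta.
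\]

We have $\E\|\eta_t\|_2^2\le B\tau$, and each residual $\phi(h\Lambda_t(z))-y_t$ has conditional second moment at most $Ch$. In the time-varying case the $\eta_t$ are orthogonal, so $\E\|\hat G(z)\|_2^2\le V:=CT\tau$. In the time-invariant case, split each residual into a predictable part, of size at most $Bh$, and the martingale difference $p_t-y_t$. This gives $\E\|\hat G(z)\|_2^2\le V:=CT^2\tau$.

Let $e_k=\E\|z_k-z^*\|_2^2$. Projection does not increase the distance to $z^*$, so
\[
e_k\le(1-2\kappa\gamma_k)e_{k-1}+\gamma_k^2V=\frac{k-1}{k+1}\,e_{k-1}+\frac V{\kappa^2(k+1)^2}.
\]
By induction, $e_k\le V/(\kappa^2(k+1))$ for $k\ge1$. Substitute $V$ and $\kappa$, and multiply by $h^D$.

\medskip
(ii) Let $\mu_t$ be the intensity of the version (A) process of Section \ref{sec:examples}, regarded as a fixed function of the history. Then $\Lambda_t(z)\in[\mu-2r,\mu+2r]\subset[b,B]$ for all $z\in\Theta_r$.

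Compare $z^0=0$ with $z^1=\lambda\bar z$. The nonzero columns $1\le t\le N$ of $\bar z$ are copies of one vector, and a vector of length at most $N'$ satisfies $\|\cdot\|_1^2\le N'\|\cdot\|_2^2$. In both cases it follows that $z^1\in\Theta_r$ whenever $\lambda^2\le r^2h^2/\tau$. By \eqref{eq:direction} and \eqref{eq:KL}, the divergence for one trajectory is at most $C_2T\lambda^2e^{-c\tau^a}$. Apply \eqref{eq:lecam} with
\[
\lambda^2=\min\Big\{\frac{r^2h^2}\tau,\ \frac{e^{c\tau^a}}{2C_2TM}\Big\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:spectrum}]
For a stationary process and a polynomial $v$, we have $\Var(v*y)_t=\int|v(e^{i\omega})|^2dF(\omega)$.

\emph{Lower bound.} Let $\mathcal A$ have center $\omega_0$. Put $n=\lceil4\pi/\epsilon\rceil$ and
\[
v(\zeta)=\Big(\frac1n\sum_{l=1}^n(\zeta e^{-i\omega_0})^l\Big)^j,\qquad N'=jn.
\]
On the unit circle $|v|\le1$, and $|v|\le2^{-j}$ outside $\mathcal A$. Also $\|v\|_2^2\ge1/N'$, because $v(e^{i\omega_0})=1$. Apply Proposition \ref{prop:lower}(ii) with $N=2N'$ to the real and imaginary parts of $v$. By stationarity,
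\[
F(\mathcal A)+4^{-j}\ge\Var(v*y)_t\ge e^{-C(jn)^{1/3}}.
\]
Choose $j=\lceil C_3\sqrt n\rceil$ with $C_3$ large. Then $4^{-j}$ is at most half the right side, and $F(\mathcal A)\ge e^{-C/\sqrt\epsilon}$.

\emph{Upper bound.} Run version (A) with filter \eqref{eq:H2} for all positive times. Average the laws of its first $n$ shifts and take a subsequential weak limit on $\{0,1\}^{\mathbb Z}$. The limit is stationary. It is physical, because the inequalities
\[
p_b\Pr[E]\le\Pr[E\cap\{y_t=1\}]\le p_B\Pr[E]
\]
pass to the limit for cylinder events $E$ determined before $t$. The bound of Proposition \ref{prop:examples}(ii) also passes to the limit, so $\int|v|^2dF\le e^{-cm}\|v\|_2^2$ for $v=Q(1+Q)^m$.

Let $\varrho\ge2$ be the maximum of $|1+Q|$ on the unit circle, attained at $e^{i\omega_*}$. Then $\|v\|_2\le8\varrho^m$. Since $|Q'|\le8L$ on the circle, for $0<\lambda\le1/16$ we have
\[
|v(e^{i\omega})|\ge\tfrac12\varrho^m(1-4\lambda)^m\qquad\text{when }|\omega-\omega_*|\le\lambda/L.
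\]
This arc therefore has mass at most $256(1-4\lambda)^{-2m}e^{-cm}$. For a small constant $\lambda$ and large $m$, this is at most $e^{-cm/2}$. Choose $\tau$ so that $m=\lfloor\sqrt{\lambda/(q\epsilon)}\rfloor$. The arc then has length at least $\epsilon$, which completes the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Bohr} H. Bohr. A theorem concerning power series. \emph{Proc. London Math. Soc.} (2) 13, 1914.

\bibitem{BSW} A. Borichev, M. Sodin and B. Weiss. Spectra of stationary processes on $\mathbb Z$. In \emph{50 Years with Hardy Spaces}, Birkh\"auser, 2018.

\bibitem{BE} P. Borwein and T. Erd\'elyi. Littlewood-type problems on subarcs of the unit circle. \emph{Indiana Univ. Math. J.} 46, 1997.

\bibitem{BM} P. Br\'emaud and L. Massouli\'e. Stability of nonlinear Hawkes processes. \emph{Ann. Probab.} 24, 1996.

\bibitem{CGX} X. Cheng, T. Gong and Y. Xie. Point processes with event time uncertainty. arXiv:2411.02694, 2024.

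\bibitem{DD} I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. \emph{Ann. of Math.} 158, 2003.

\bibitem{DK} L. Davis and C. Kresin. Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730, 2026.

\bibitem{DOS} A. De, R. O'Donnell and R. Servedio. Optimal mean-based algorithms for trace reconstruction. \emph{STOC}, 2017.

\bibitem{Garnett} J. B. Garnett. \emph{Bounded Analytic Functions}. Springer, 2007.

\bibitem{Gun} C. S. G\"unt\"urk. One-bit sigma-delta quantization with exponential accuracy. \emph{Comm. Pure Appl. Math.} 56, 2003.

\bibitem{HRR} N. R. Hansen, P. Reynaud-Bouret and V. Rivoirard. Lasso and probabilistic inequalities for multivariate point processes. \emph{Bernoulli} 21, 2015.

\bibitem{JN} A. Juditsky and A. Nemirovski. Signal recovery by stochastic optimization. \emph{Autom. Remote Control} 80, 2019.

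\bibitem{JNXX} A. Juditsky, A. Nemirovski, L. Xie and Y. Xie. Convex parameter recovery for interacting marked processes. arXiv:2003.12935, 2020.

\bibitem{Link} J. Linkerh\"agner, M. Bortolasi, L. Baldassari, M. V. de Hoop and I. Dokmani\'c. On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400, 2026.

\bibitem{MRW} B. Mark, G. Raskutti and R. Willett. Network estimation from point process data. arXiv:1802.04838, 2018.

\bibitem{MS} E. Mossel and A. Sridhar. Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717, 2026.

\bibitem{NP} F. Nazarov and Y. Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. \emph{STOC}, 2017.

\bibitem{Pandit} P. Pandit, M. Sahraee-Ardakan, A. A. Amini, S. Rangan and A. K. Fletcher. High-dimensional Bernoulli autoregressive process with long-range dependence. arXiv:1903.09631, 2019.

\bibitem{SV} M. Santha and U. V. Vazirani. Generating quasi-random sequences from semi-random sources. \emph{J. Comput. System Sci.} 33, 1986.

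\bibitem{Tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
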